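# How Close Is Close Enough? A Three-Quarters Law for the Value of Distorted Information under Gaussian Misalignment

Claude

*Autonomous unpublished manuscript*

## Abstract

A leader expects to lose when messages between two allied followers are distorted, and to gain when the followers are adversaries. This intuition can fail once the leader's reward departs from the followers' common reward, or from its negative. In this paper, we determine how large a random departure can be tolerated. The transition law and mean rewards are arbitrary, and the leader's policy is fixed. The followers' rewards carry independent standard Gaussian shocks, and the leader's carry further independent Gaussian shocks of size $\eta$. The followers use the policy that is optimal under accurate communication. For discount factor $\beta$ and a fixed number of actions, we show that the critical misalignment is $\eta=(1-\beta)^{3/4}$, up to logarithmic factors. Below it, with high probability and for any number of states, the intuition holds at every distortion level on each channel where a fixed fraction of false messages change an action. Above it, there are games with such a channel in which the marginal value of distortion has the wrong sign with probability tending to one half. We also find the critical exponent when the number of states is bounded; it is $1/2$ for games of polynomial size.

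## 1. Introduction

Forces that share an objective rarely agree on the worth of every outcome. A command element and its combat units may all want to retake an area while weighing terrain and casualties somewhat differently. Likewise, an army's losses are only approximately its opponents' gains. A leader who considers investing in the accuracy of communication between other actors therefore faces a game that is nearly, but not exactly, cooperative or zero-sum.

Chang et al. (2019, 2022) modeled this decision as a partially observable stochastic game with one leader and two followers. When the game is totally cooperative or zero-sum and the followers act optimally, they proved that a little distortion moves the leader's value in the expected direction. They also reported violations in 10.1% of 500,000 random examples with varied rewards and policies. Their conclusion was that the intuition applies to games that are close enough to one of the two extremes.

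In this paper, we ask how close is close enough when the disagreement is random. Let $H=1/(1-\beta)$ be the expected duration of the conflict, and let $\eta$ be the size of the disagreement in each reward. One changed action can alter the next $H$ rewards, which suggests that $\eta$ must be small compared with $1/H$. Among many states there are always near ties, which suggests that $\eta$ must also shrink with the number of states. For channels to which the followers respond, neither suggestion is correct. The tolerance is $H^{-3/4}$ up to logarithmic factors, and no larger tolerance holds for all games.

**Related Literature.** Blackwell (1953) showed that an optimizing agent cannot gain from garbled information. Ortiz et al. (2013) studied observation errors under finite-memory policies, and Chang et al. (2019) treated errors in communication between followers. Theorem 2 of the latter paper is the closest result to ours. It gives a sufficient condition, in terms of distances to a nominal game, for the first-order value of distortion to keep its sign in a given game. We cite results by their numbers in that version.

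A related effect in reinforcement learning is that optimizing a proxy reward less thoroughly can raise the true reward. Skalse et al. (2022) showed that inequivalent nontrivial rewards always rank some pair of stochastic policies oppositely. Karwowski et al. (2024) gave a geometric criterion for such reversals and observed the effect in 19.3% of their experiments. To our knowledge, the noise level at which a reversal becomes likely, uniformly over transition laws, has not been determined.

Our reward model follows smoothed analysis (Spielman and Teng 2004). Controlling near ties through the threshold at which a random coefficient changes the optimum is the idea of the isolation lemma (Mulmuley et al. 1987). Loff and Skomra (2024) used such thresholds to bound the smallest action gap in deterministic games, with a loss polynomial in the size of the game. We weight gaps by how often they are encountered, which removes that loss. Our lower bound uses the fact, familiar from dynamic discrete choice (Rust 1987), that fresh reward shocks make an optimal policy behave like a soft maximum.

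Our contributions are as follows.

(i) We bound the probability that the intuition fails on a responsive channel by $\eta H^{3/4}$ times logarithmic factors, for a fixed number of actions. The bound does not depend on the number of states, and it covers all distortion levels at once.

(ii) We construct games with binary actions, binary messages and independent identically distributed rewards that attain the exponent $3/4$. The two bounds also match, up to logarithmic factors, for smaller games, down to polynomial size.

(iii) We show that responsiveness cannot be omitted, and that rapid mixing or diffuse transitions increase the tolerance.

Section 2 sets up the game. Section 3 presents the upper bound, the construction and the critical exponents. Section 4 discusses the role of the transition law and the implications for investment, and Section 5 concludes. Proofs are in the Appendix.

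## 2. The Game Setup

### 2.1 Model Assumptions

We work in the setting of Proposition 2 and Examples 1, 2 and 5 of Chang et al. (2019).

(i) The leader uses a given zero-memory policy. We absorb it into the transition law and the rewards.

(ii) The followers have a common reward and know it.

(iii) The followers use the zero-memory policy that is optimal under accurate communication, and they take messages at face value.

The rewards are drawn once, before play begins. The transition law, the channels and the initial distribution do not depend on this draw.

### 2.2 Model Formulation

The state is $s=(s_1^L,s_2^L,s^F)\in S$, and the followers' joint action is $a=(a^{F_1},a^{F_2})\in A$. Let $N=|S|$ and $m=|A|\ge2$. The transition law is $P(s'|s,a)$, the initial distribution is $\nu$, and $0<\beta<1$.

Follower $i$ observes $s_i^L$ and $s^F$, and receives a message about $s_{3-i}^L$ on channel $i$. The message is true with probability $1-\epsilon_i$. Otherwise it is drawn from a given distribution on the false values, which may depend on the true one. These draws are independent across channels and epochs.

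The rewards are
$$r^F=\bar r+\xi,\qquad r^L=\chi r^F+\eta\,\xi'. \tag{1}$$
Here $\bar r\in\mathbb R^{S\times A}$ is arbitrary, and all coordinates of $\xi$ and $\xi'$ are independent standard normal variables. We set $\chi=1$ for allies and $\chi=-1$ for adversaries, and call $\eta>0$ the *misalignment*. The symbols $\mathbb E,\mathbb P$ refer to the draw of the rewards, and $E,\Pr$ refer to the play of the game.

Let $\delta=(\delta^{F_1},\delta^{F_2}):S\to A$ be optimal for the Markov decision process with reward $r^F$. It is almost surely unique, because a tie imposes one of finitely many nontrivial linear equations on $\xi$. Follower $i$ applies $\delta^{F_i}$ to the state as he perceives it.

Let $v^L(\epsilon)$ be the leader's expected total discounted reward at $\epsilon=(\epsilon_1,\epsilon_2)$. Its partial derivatives at zero are $\alpha^{1,0}$ and $\alpha^{0,1}$. Each component of the corresponding vectors in Chang et al. (2019) is $\beta$ times such a derivative, with $\nu=P(\cdot|s,a)$.

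Let $s_0,s_1,\dots$ be the states under accurate communication, and let $\mu(s)=\sum_t\beta^t\Pr(s_t=s)$. Let $q_i(a|s)$ be the distribution of the joint action at $s$ when only the message on channel $i$ is false. Put $q_i(s)=1-q_i(\delta(s)|s)$.

**Definition 1.** The *responsiveness* of channel $i$ is
$$W_i=(1-\beta)\sum_s\mu(s)q_i(s)\in[0,1].$$
The intuition *holds on channel 1* if $\chi\alpha^{1,0}<0$ and $\chi[v^L(\epsilon_1,0)-v^L(0)]<0$ for all $0<\epsilon_1\le1$. Channel 2 is treated in the same way.

Thus $W_i$ is the discounted fraction of false messages that would change an action. If $W_i=0$, distorting channel $i$ alone has no effect.

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line. We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $x^\pm=\max\{\pm x,0\}$.

## 3. Value of Distorted Information

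We proceed in three steps.

1. We bound what the leader could gain by overruling the followers, and how often the followers are nearly indifferent (Subsection 3.1).
2. We combine these estimates into a guarantee for all games (Subsection 3.2).
3. We construct games that attain the guarantee (Subsection 3.3).

Replacing $r^L$ by $\chi r^L$ and $\xi'$ by $\chi\xi'$ turns the adversarial case into the allied one. The lemmas and proofs therefore take $\chi=1$. Define
$$K=\min\{\log(Nm),\,H\log m\}.$$

### 3.1 The Leader's Regret and the Followers' Near Ties

Let $v(s)$ be the leader's value from $s$ under $\delta$ with accurate messages. Let $v^*(s)$ be his optimal value if he could choose the joint actions himself. His *regret* is $R=v^*-v\ge0$.

**Lemma 1.** *For every $s$, we have $\mathbb E R(s)\le\eta^2H\sqrt{K/2}$ and $\mathbb E[R(s)\mid\xi]\le\eta H\sqrt{2K}$.*

Let $v^F$ be the followers' optimal value. Their loss from taking action $a$ once at $s$ is
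$$\Gamma(s,a)=v^F(s)-r^F(s,a)-\beta\sum_{s'}P(s'|s,a)v^F(s')\ge0.$$
Let $\mathcal G$ be the $\sigma$-field generated by $\delta$, the shocks $\xi(s,\delta(s))$ for $s\in S$, and $\xi'$.

**Lemma 2.**

*(a) Given $\mathcal G$, the shocks $\xi(s,a)$ with $a\ne\delta(s)$ are independent, and $\xi(s,a)+\Gamma(s,a)$ is determined. The conditional density of $\xi(s,a)$ is bounded by a $\mathcal G$-measurable variable $\rho(s)\le1+\max_b\xi(s,b)^-$.*

*(b) For every $B\ge0$,*
$$\mathbb E\sum_s\mu(s)\big(\max_b\xi(s,b)^--B\big)^+\le mH^2e^{-B^2/2}.$$

Part (a) shows that a near tie can be likely only at a state with a very negative shock. Part (b) shows that the followers seldom visit such states, however many states there are.

We also need the standard formula for the derivative of a policy's value (see Kakade and Langford 2002). Let $\mu_{s,a}\in\mathbb R^{S\times A}$ be the discounted state-action occupancy obtained by playing $a$ at $s$ and following $\delta$ afterwards. Put
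$$\dot\mu=\sum_{s,a}\mu(s)q_1(a|s)\big(\mu_{s,a}-\mu_{s,\delta(s)}\big),\qquad \Theta=\sum_{s,a}\mu(s)q_1(a|s)\Gamma(s,a).$$

**Lemma 3.** *We have $\alpha^{1,0}=-\Theta+\eta\langle\xi',\dot\mu\rangle$. If $\dot\mu\neq0$, then*
$$\mathbb P(\alpha^{1,0}>0\mid\xi)=\Phi\Big(-\frac{\Theta}{\eta\|\dot\mu\|_2}\Big)\ge\frac12-\frac{\Theta}{\eta\|\dot\mu\|_2}.$$

### 3.2 When the Intuition Holds

**Theorem 1.** *Assume (1) with $0<\eta\le1$, and let*
$$u=\eta H^{1/2}K^{1/4},\qquad \ell=\log(emH/\eta).$$
*There is a random variable $Z\ge0$ with $\mathbb EZ\le Cm\ell^{3/2}u$ such that, almost surely, for all $\epsilon\in[0,1]^2$,*
$$\chi\big[v^L(\epsilon)-v^L(0)\big]\le-\frac u4\sum_{i=1}^2\min\{1,H\epsilon_i\}\,(W_i-Z). \tag{2}$$
*In particular, for every $w>0$,*
$$\mathbb P\big(W_i\ge w\text{ and the intuition fails on channel }i\big)\le \frac{Cm\ell^{3/2}u}{w}. \tag{3}$$

Since $K\le H\log m$, we always have $u\le\eta H^{3/4}(\log m)^{1/4}$. This bound involves neither $N$, $P$ nor $\bar r$. When both $W_1$ and $W_2$ exceed $Z$, accurate communication is the unique best point of $[0,1]^2$ for an allied leader. It is then the unique worst point for an opposing leader.

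The proof has three steps. We first reduce the comparison to the earliest epoch at which distortion changes an action. We then bound the distribution of that epoch uniformly in $\epsilon$. Finally, Lemma 2 shows that the changed action usually costs at least $u$, and Lemma 1 bounds the gains in the remaining cases.

### 3.3 When the Intuition Fails

**Example 1.** (*A choice between two nearly equal prizes*) Let $H$ be large, and let $n$ be an integer with $\log H\le n\le H$. Set
$$\lambda=\log H,\quad L=\lambda^2,\quad \gamma=\lambda/n,\quad h=\lceil H\rceil,\quad k=\lceil\log_2H\rceil,\quad D=2n+k,\quad M=D+h.$$
Define $y$ and $\theta>0$ by $2^n(1-\Phi(y))=\lambda$ and $\theta^2=L/(\gamma Hy)$. Then $y\asymp\sqrt n$ and $\theta^2\asymp\lambda\sqrt n/H$. Put
$$p_\pm(x)=\tfrac12\pm x-\gamma x^2.$$

We take $\bar r=0$. Each follower has actions 0 and 1. The components $s_1^L,s_2^L$ are fair bits, redrawn independently at every epoch, so a false message is a flipped bit.

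The component $s^F$ is a position. A *prize* is a single position, and there are two disjoint sets $I_+,I_-$ of $2^n$ prizes each. A *node* is a set of $J=\lceil H^{20}\rceil$ positions. Moving to a node means moving to one of its positions uniformly at random. One node, the *sink*, leads back to itself under every action. Play has four stages.

- **Selection (epochs $0,\dots,D-1$).** Play starts at the root of a complete binary tree of nodes, and follower 2's action is the *direction* taken. The $2^D$ direction sequences are labelled by triples $(i,j,x)$. Here $i\in I_+$, $j\in I_-$, and $x$ is one of $2^k$ equally spaced points spanning $[-1/8,1/8]$.
- **Approach (epochs $D,\dots,M-1$).** The direction is 0 if $a^{F_1}=s_2^L$ and 1 otherwise. Direction 1 is called a *slip*. The node records the triple, the epoch, and whether there have been zero, one, or at least two slips.
- **Lottery.** After the action at epoch $M-1$, play moves to $i$, to $j$, or to the sink. With no slip, the probabilities of $i$ and $j$ are $p_+(x)$ and $p_-(x)$. With one slip, they are $p_\pm(x+\theta)-3\gamma\theta^2$. With more slips, both are zero.
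- **Holding a prize.** At a prize, the joint action $(0,0)$ keeps the position. Every other action leads to the sink.

For large $H$, the game has $N\le4^nH^{23}$ states.

The followers select two of the best prizes, whose values to them are nearly equal, and a nearly optimal $x$. A slip shifts $x$ by $\theta$. Near the optimum, this costs them only about $\log^2H$. The leader values the two prizes differently, by an amount of order $\eta H$. The same slip therefore moves his value by about $\eta H\theta$.

**Theorem 2.** *In Example 1, there is an event determined by $\xi$ whose probability tends to one as $H\to\infty$, uniformly in $n$. On this event, $W_1\ge1/100$ and, for every $\eta>0$,*
$$\mathbb P(\chi\alpha^{1,0}>0\mid\xi)\ge\frac12-\frac{C\log^2H}{\eta H^{1/2}n^{1/4}}.$$

**Corollary 1.** *Consider games with two actions for each follower. Fix $0<w\le1/100$ and $p>0$, and let $\eta=H^{-p}$. Let $f(H)$ be the supremum of the probability in (3) over one of the following classes.*

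| Class of games | Critical exponent $p^*$ |
|---|---|
| all games | $3/4$ |
| $\log N\le H^d$, with $0<d\le1$ fixed | $1/2+d/4$ |
| $N\le H^{d}$, with $d\ge25$ fixed | $1/2$ |

*As $H\to\infty$, we have $f(H)\to0$ if $p>p^*$, and $\liminf f(H)\ge1/2$ if $p<p^*$. Both statements remain true if only games with $\bar r=0$ are allowed.*

When $\bar r=0$, the correlation between $r^L(s,a)$ and $r^F(s,a)$ is $\chi/\sqrt{1+\eta^2}$. The critical distance of this correlation from $\pm1$ is thus $(1-\beta)^{3/2}$, up to logarithmic factors.

## 4. Discussion

Chang et al. (2019, Figure 5) depict a neighborhood of each extreme reward structure in which the intuition is valid. Corollary 1 gives the width of these neighborhoods for random departures and responsive channels.

A leader below the threshold can, with high probability, predict the direction of the effect of distorting a responsive channel without solving the game. The proof of (2) allows arbitrary actions after the first changed one. The conclusion therefore survives if the followers later notice the distortion and adapt.

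### 4.1 When the Dynamics Mix

Example 1 relies on decisions whose consequences persist. When they do not, the relevant horizon is shorter.

**Proposition 1.** *Suppose that $P(s'|s,a)\ge(1-\tau)\nu_0(s')$ for all $s,a,s'$, where $\nu_0$ is a probability distribution and $0<\tau<1$. Then Theorem 1 holds with $H$ replaced throughout by $H'=1/(1-\beta\tau)$ and the left side of (2) multiplied by $H'/H$.*

For fixed $\tau$, the tolerance thus stays positive as $\beta\to1$.

### 4.2 Unresponsive Channels and Diffuse Transitions

**Proposition 2.** *Assume (1), with any $\eta>0$.*

*(a) In every game, $\mathbb P(\chi\alpha^{1,0}>0)\le C\eta H\sqrt{\log(Nm)}$.*

*(b) If all probabilities $\nu(s')$ and $P(s'|s,a)$ are at most $\kappa/N$, then for every $w>0$,*
$$\mathbb P(W_1\ge w,\ \chi\alpha^{1,0}\ge0)\le\frac{C\eta H}{w}\sqrt{\frac{\kappa\log(Nm)}{N}}.$$

*(c) For each $H\ge2$, there is a game with binary actions and $N=12\lceil H\rceil$ in which $\mathbb P(\chi\alpha^{1,0}>0)\ge c$ whenever $\eta\ge100/H$.*

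By (a) and (c), the critical exponent for games of polynomial size rises from $1/2$ to $1$ if responsiveness is dropped. In the game of (c), the followers ignore almost every message, and the few messages that matter concern near ties.

Part (b) describes large games with diffuse transitions. For fixed $H,m,\kappa,w$ and any fixed misalignment, however large, the probability in (b) vanishes as $N\to\infty$.

## 5. Conclusions and Future Research Directions

We have determined, up to logarithmic factors, how much independent Gaussian misalignment the intuitive value of distorted information can tolerate. For responsive channels and a fixed number of actions, the tolerance is $(1-\beta)^{3/4}$ uniformly over all games. It is $(1-\beta)^{1/2}$ for games of polynomial size. The exponent $3/4$ arises because a long horizon lets the followers search among exponentially many prizes, the best of which are both valuable and nearly tied.

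Several questions remain. Our bounds differ by powers of $\log H$, and we have not optimized the dependence on $m$. Theorem 1 compares each distortion level with accurate communication; it does not assert monotonicity between two positive levels. It would also be useful to treat correlated shocks, and followers who optimize against a known distortion level from the start.

## Appendix: Technical Proofs

**PROOF OF LEMMA 1.** Let $J_s(r)$ be the optimal value from $s$ for a reward vector $r$. As a maximum of linear functions, it is subadditive and positively homogeneous.

Generate all transitions from one sequence of independent uniform variables. Given this sequence, the state-action pair at epoch $t$ lies, under every policy, in a set of at most $\min\{Nm,m^{t+1}\}$ pairs that does not depend on $\xi$. The expected maximum of $j$ standard normal variables is at most $\sqrt{2\log j}$. Under the weights $\beta^t/H$, the mean of $t+1$ is $H$. Jensen's inequality gives
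$$\mathbb EJ_s(\xi)\le\sum_t\beta^t\sqrt{2\min\{\log(Nm),(t+1)\log m\}}\le H\sqrt{2K}.$$

Since $\delta$ is independent of $\xi'$, we have $\mathbb E[v(s)\mid\xi]=J_s(r^F)$. Also $v^*(s)\le J_s(r^F)+\eta J_s(\xi')$, which proves the second bound.

For the first bound, $r^L$ has the law of $\bar r+\sqrt{1+\eta^2}\,\xi$. Hence
$$\mathbb Ev^*(s)\le\mathbb EJ_s(\bar r+\xi)+\big(\sqrt{1+\eta^2}-1\big)\mathbb EJ_s(\xi)\le\mathbb Ev(s)+\tfrac12\eta^2H\sqrt{2K}.\qquad\square$$

**PROOF OF LEMMA 2.** (a) Fix a deterministic policy $\pi$ and the shocks $\xi(s,\pi(s))$. These determine the followers' value $v_\pi^F$. Up to a null set, $\delta=\pi$ exactly when
$$\xi(s,a)<\bar\xi(s,a):=v_\pi^F(s)-\bar r(s,a)-\beta\sum_{s'}P(s'|s,a)v_\pi^F(s')\quad\text{for all }s\text{ and }a\ne\pi(s).$$
Given $\mathcal G$, these shocks are therefore independent normal variables truncated from above, and $\xi+\Gamma=\bar\xi$.

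A standard normal variable conditioned to be below $x$ has density at most $2\phi(0)<1$ if $x\ge0$. If $x<0$, its density is at most $\phi(x)/\Phi(x)\le1+|x|$. Take $\rho(s)=1+\max_{a\ne\delta(s)}\bar\xi(s,a)^-$, and note that $\bar\xi^-\le\xi^-$.

(b) Let $g(s)=E\beta^{T_s}$, where $T_s$ is the first epoch at which accurate play is at $s$. Then $g(s)\le\mu(s)\le Hg(s)$.

We claim that $g(s)$ is nondecreasing in $\xi(s,a)$ wherever the optimal policy is unique. Raise this one shock, and mark the new quantities with a tilde. Let $z\le\tilde z$ be the optimal values at $s$. Let $G,\tilde G$ be the expected discounted rewards that the two optimal policies collect before $T_s$; these rewards do not involve $\xi(s,a)$. In either problem, one may follow the other problem's policy until $T_s$ and act optimally afterwards. Thus
$$\tilde G+\tilde g z\le G+gz,\qquad G+g\tilde z\le\tilde G+\tilde g\tilde z.$$
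Adding gives $(\tilde g-g)(\tilde z-z)\ge0$, which proves the claim if $\tilde z>z$. If $\tilde z=z$, both value functions solve the same optimality equations away from $s$, with the same value at $s$. They are then equal, the policies agree away from $s$, and $\tilde g=g$.

The variable $(\xi(s,a)^--B)^+$ is nonincreasing in $\xi(s,a)$ and has mean at most $e^{-B^2/2}$. Conditioning on the other shocks and applying Chebyshev's association inequality gives
$$\mathbb E\big[\mu(s)(\xi(s,a)^--B)^+\big]\le He^{-B^2/2}\,\mathbb Eg(s).$$
Sum over $s$ and $a$, using $\sum_sg(s)\le H$. $\square$

**PROOF OF LEMMA 3.** When $\epsilon_2=0$, play follows the stationary randomized policy $(1-\epsilon_1)\delta+\epsilon_1q_1$. Its value for a reward $r$ is $\nu(I-\beta P_{\epsilon_1})^{-1}r_{\epsilon_1}$, where $P_{\epsilon_1}$ and $r_{\epsilon_1}$ are affine in $\epsilon_1$. Let $v_r$ be the value of $r$ under $\delta$. The derivative at zero is
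$$\sum_{s,a}\mu(s)q_1(a|s)\Big[r(s,a)+\beta\sum_{s'}P(s'|s,a)v_r(s')-v_r(s)\Big]=\langle r,\dot\mu\rangle. \tag{4}$$
For $r=r^F$, this equals $-\Theta$. Both $\Theta$ and $\dot\mu$ are functions of $\xi$, so they are independent of $\xi'$. $\square$

**PROOF OF THEOREM 1.**

*Step 1: The first changed action.* Generate messages along the accurate trajectory $(s_t)$. Let $T$ be the first epoch at which they would change the joint action. Distorted play can be coupled with this trajectory up to $T$, and no continuation is worth more than $v^*$. Define
$$\Lambda(s,a)=r^L(s,a)+\beta\sum_{s'}P(s'|s,a)v^*(s')-v(s),\qquad\Lambda(s)=\max_{a\ne\delta(s)}\Lambda(s,a)\le R(s).$$
With the convention that terms with $T=\infty$ vanish,
$$v^L(\epsilon)-v^L(0)\le E\big[\beta^T\Lambda(s_T)\big]\le-uE\beta^T+E\big[\beta^T(\Lambda(s_T)+u)^+\big]. \tag{5}$$

*Step 2: The distribution of $T$.* Put $\kappa_i=\min\{1,H\epsilon_i\}$ and $Q_{i,t}=\sum_{j<t}q_i(s_j)$. Given the trajectory, the events that follower $i$ changes his action at epoch $t$ are independent, with probabilities $\epsilon_iq_i(s_t)$.

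Fix $i$, and thin these events independently so that their probabilities become $\kappa_iq_i(s_t)/H$. Let $T'\ge T$ be the first retained epoch, and let $Y$ be the sum of $\beta^t$ over retained epochs. Then $EY=\kappa_iW_i$. Each later epoch is retained with probability at most $1/H$, so $EY\le2E\beta^{T'}$. Averaging over $i$ gives
$$E\beta^T\ge\tfrac14(\kappa_1W_1+\kappa_2W_2). \tag{6}$$

For an upper bound, define
$$p_t=\frac1H+\sum_{i=1}^2\frac{q_i(s_t)}{1+Q_{i,t}}\le3.$$
Then
$$\Pr(T=t\mid s_0,s_1,\dots)\le\sum_i\epsilon_iq_i(s_t)e^{-\epsilon_iQ_{i,t}}\le(\kappa_1+\kappa_2)p_t. \tag{7}$$
Indeed, if $\epsilon_i\le1/H$, the $i$th term is at most $\kappa_i/H$. Otherwise $\kappa_i=1$, and we use $\epsilon_ie^{-\epsilon_iQ}\le1/(1+Q)$.

Inequalities (5)–(7) give (2) with
$$Z=\frac4u\,E\sum_t\beta^tp_t(\Lambda(s_t)+u)^+,$$
which does not depend on $\epsilon$.

*Step 3: The mean of $Z$.* Since $(\Lambda+u)^+\le u\mathbf 1\{|\Lambda|\le u\}+2R$,
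$$\mathbb EZ\le4\,\mathbb EE\sum_t\beta^tp_t\mathbf 1\{|\Lambda(s_t)|\le u\}+\frac8u\,\mathbb EE\sum_t\beta^tp_tR(s_t). \tag{8}$$
Let $t_0=\lceil H\ell\rceil$, so that $\beta^{t_0}\le\eta/H$. Using $x\le2\log(1+x)$ on $[0,1]$ and telescoping, we have on every trajectory
$$\sum_{t<t_0}p_t\le\frac{t_0}H+4\log(1+t_0)\le C\ell,\qquad\sum_{t\ge t_0}\beta^tp_t\le3\eta. \tag{9}$$

Consider the second expectation in (8). The optimality inequality for $v^*$ shows that $\beta^tR(s_t)$ is a nonnegative supermartingale. The weights $p_t/(C\ell)$ for $t<t_0$ are adapted and sum to at most one, so they define a randomized stopping time. Optional stopping and the first bound of Lemma 1 bound the contribution of these epochs by $C\ell\eta^2H\sqrt K$.

The law of the trajectory depends only on $\xi$. By (9) and the second bound of Lemma 1, the later epochs contribute at most $3\eta^2H\sqrt{2K}$. The second expectation in (8) is therefore at most $C\ell u^2$.

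For the first expectation, fix $a\ne\delta(s)$ and condition on $\mathcal G$ and all shocks other than $\xi(s,a)$. Then $v(s)$ is fixed, and $v^*$ is nondecreasing in $\xi(s,a)$. Hence $\Lambda(s,a)$ increases with slope at least one. Lemma 2(a) and a union bound give
$$\mathbb P(|\Lambda(s)|\le u\mid\mathcal G)\le2mu\,\rho(s).$$
The weights $E[p_t\mathbf 1\{s_t=s\}]$ are $\mathcal G$-measurable. Take $B=\sqrt{2\log(mH^2)}\le2\sqrt\ell$, and use
$$\rho(s)\le1+B+\big(\max_b\xi(s,b)^--B\big)^+.$$
By (9), $p_t\le3$ and Lemma 2(b), the first expectation is at most $2mu\,[C\ell(1+B)+3]$. Thus $\mathbb EZ\le Cm\ell^{3/2}u$.

Finally, if $W_i>Z$, then (2) and its derivative at zero show that the intuition holds on channel $i$. Markov's inequality gives (3). $\square$

**PROOF OF THEOREM 2.** All estimates are for large $H$, uniformly in $n$. In particular, $M\le4H$ and $\beta^M\ge e^{-5}$.

*Step 1: A likely event.* Call the nodes of the first two stages *decision nodes*. At each of their states, two joint actions produce direction $b$. Let $G_b$ be the larger of their two shocks, and let $c_0=\mathbb EG_b$. Let $F$ be the distribution function of $\Delta=G_b-G_{1-b}$.

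For a prize $i$, let $Y_i$ be half the sum of the shocks $\xi(s,(0,0))$ over its four states. The $Y_i$ are independent standard normal variables. Call $i$ *top* if $Y_i\ge y$.

With probability tending to one, the following hold.

- **(E1)** All shocks satisfy $|\xi(s,a)|\le C\sqrt n$.
- **(E2)** At every node, the average of $\max_a|\xi(s,a)|$ over its states is at most 3. At every decision node and for both $b$, the average of $G_b$ is within $H^{-8}$ of $c_0$, and the empirical distribution function of $\Delta$ is uniformly within $H^{-8}$ of $F$.
- **(E3)** In each of $I_+$ and $I_-$, there are at most $2\lambda$ top prizes, and
$$y+1/y\le\max_iY_i\le y+\sqrt\lambda/y,\qquad\sum_{i:Y_i<y}e^{-2y(y-Y_i)}\le\lambda^2.$$

Property (E1) follows from $\log N=O(n)$.

For (E2), the empirical distribution function of $j$ independent samples has uniform error above $t$ with probability at most $2e^{-2jt^2}$ (Massart 1990). Gaussian concentration handles the averages. Each node has $4J$ states, so it fails with probability $e^{-\Omega(H^4)}$. There are only $e^{O(H)}$ nodes.

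For (E3), the numbers of $Y_i$ above $y$ and above $y+1/y$ are binomial, with means $\lambda$ and $(1+o(1))\lambda/e$. The expected number above $y+\sqrt\lambda/y$ is at most $\lambda e^{-\sqrt\lambda}$. The last sum has mean at most $2^n\phi(y)/y=(1+o(1))\lambda$.

We assume (E1)–(E3) from now on.

*Step 2: Values of prizes and paths.* For a node or prize, let $V$ be the average of $v^F$ over its states. The value $V_o$ of the sink satisfies $|V_o|\le3H$. Put $X_i=V(i)-V_o$.

Holding a prize forever gives $X_i\ge HY_i/2-V_o$, with equality if $\delta$ holds it in all four states. Otherwise the prize is left after at most four epochs on average, and $|X_i|\le C\sqrt n$. Thus every top prize is held in all four states. For top prizes $i$ and $j$,
$$X_i=(1+o(1))Hy/2,\qquad|X_i-X_j|\le H\sqrt\lambda/(2y). \tag{10}$$
Let $X_\pm^*$ and $Y_\pm^*$ be the maxima over $I_\pm$. Every $i\in I_\pm$ satisfies
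$$X_\pm^*-X_i\ge\min\{H(Y_\pm^*-Y_i)/2,\ Hy/4\}. \tag{11}$$

A *path* is a direction sequence $\mathbf b\in\{0,1\}^M$. Let $U(\mathbf b)$ be the expected value of $X$ in its lottery, with $X=0$ at the sink. Let $U^*=\max U$.

With at most one slip, both prize probabilities are at least $1/8$. Replacing the two prizes by the best ones gives
$$U^*-U(\mathbf b)\ge\tfrac18\big[(X_+^*-X_i)+(X_-^*-X_j)\big]. \tag{12}$$
With two or more slips, $U=0$, whereas $U^*\ge Hy/16$.

For any fixed $c'>0$, (11) and (E3) give $\sum_{i\in I_\pm}e^{-c'(X_\pm^*-X_i)}\le2\lambda+\lambda^2+1$. Each pair $(i,j)$ has $2^k(h+1)=O(H^2)$ paths with at most one slip. There are at most $2^{4H}$ other paths, and $y\to\infty$. Consequently, for every fixed $c'>0$ and large $H$,
$$\sum_{\mathbf b}e^{-c'(U^*-U(\mathbf b))}\le H^3. \tag{13}$$

Call a path *good* if $U(\mathbf b)\ge U^*-L$. A good path has at most one slip. Both its prizes are top, since otherwise (11), (12) and (E3) give a deficit of at least $H/(16y)>L$.

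For top prizes, the value without a slip is
$$U_{ij}(x)=p_+(x)X_i+p_-(x)X_j=U_{ij}^*-L_{ij}\Big(\frac{x-x^*}{\theta}\Big)^2,$$
where $U^*_{ij}$ is the maximum over real $x$. By (10),
$$L_{ij}=\gamma\theta^2(X_i+X_j)=(1+o(1))L,\qquad x^*=\frac{X_i-X_j}{2\gamma(X_i+X_j)}=O(\lambda^{-1/2}).$$
The grid has spacing at most $1/H$, so $U^*\ge U_{ij}^*-1$. The value with one slip is $U_{ij}(x+\theta)-3L_{ij}\le U^*-2L$. Hence a good path has no slip.

On a good path, $U_{ij}^*-U_{ij}(x)\le L+1$, so $|x-x^*|\le2\theta$. Therefore every path with the same triple as a good path and exactly one slip satisfies
$$U^*-14L\le U(\mathbf b)\le U^*-2L. \tag{14}$$

*Step 3: The followers' choice probabilities.* The variable $G_b$ has the log-concave density $2\phi\Phi$. Thus $\Delta$ has a positive, symmetric, log-concave density, and $F'/F$ is nonincreasing. By symmetry, $F(1-F)\le F'/c_1$ with $c_1=2F'(0)$. This is the isoperimetric inequality for log-concave laws on the line (Bobkov 1999). Integrating gives
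$$1-F(z)\le e^{-c_1\psi(z)},\qquad\psi(z):=\mathbb E(z-\Delta)^+=\int_{-\infty}^zF.$$

For a decision node $\omega$, let $V(\omega,b)$ be the value of its successor in direction $b$. At epoch $M-1$, this is the lottery value $V_o+U$. Put $z=\beta[V(\omega,1-b)-V(\omega,b)]$.

At a state of $\omega$, the optimal value is $\beta V(\omega,b)+G_b+(z-\Delta)^+$. Direction $b$ is chosen exactly when $\Delta>z$. By (E1) and (E2),
$$\big|V(\omega)-c_0-\beta V(\omega,b)-\psi(z)\big|\le H^{-6},\qquad\Pr(b\mid\omega)\le e^{-c_1\psi(z)}+H^{-8}. \tag{15}$$
For the first inequality, integrate the difference of the two distribution functions. It is at most $H^{-8}$ on $[-H,H]$, and outside this interval only the Gaussian tails of $F$ remain.

For a node $\omega$ at epoch $t$, define $\hat V(\omega)$ by
$$V(\omega)=c_0\sum_{j<M-t}\beta^j+\beta^{M-t}\big(V_o+\hat V(\omega)\big).$$
Let $\psi_0,\psi_1,\dots\ge0$ be the values of $\psi(z)$ along a continuation $\mathbf b$ from $\omega$. Iterating (15) gives
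$$\beta^{M-t}\big(\hat V(\omega)-U(\mathbf b)\big)=\sum_j\beta^j\psi_j+O(H^{-5}).$$
It follows that
$$\hat V(\omega)\ge U(\mathbf b)-1,\qquad\sum_j\psi_j\ge e^{-5}\big(\hat V(\omega)-U(\mathbf b)\big)-o(1). \tag{16}$$

Call a direction *rare* at a node if $e^{-c_1\psi(z)}<H^{-4}$. By (15), play takes some rare direction with probability $O(H^{-3})$. Every other direction has probability at most $(1+H^{-4})e^{-c_1\psi(z)}$. Multiply these bounds and set $c_2=e^{-5}c_1$. For every set $\mathcal B$ of continuations from $\omega$, we obtain
$$\Pr(\mathcal B\mid\omega)\le O(H^{-3})+2\sum_{\mathbf b\in\mathcal B}e^{-c_2(\hat V(\omega)-U(\mathbf b))}. \tag{17}$$

Call an approach node *main* if it lies on a good path. We draw three consequences.

(a) Every decision node satisfies $\hat V(\omega)\le U^*+L$. To see this, take all continuations in (17) and use (13). This gives $\hat V(\omega)\le U^*+O(\lambda)$.

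(b) The path played is good with probability $1-O(H^{-3})$. At the root, $\hat V\ge U^*-1$. By (13), the sum in (17) over the other paths is $O(e^{-c_2L/2}H^3)$.

(c) Starting from a main node, or from a node reached by one slip from a main node, there is no further slip with probability $1-O(H^{-3})$.

For (c), first take a main node. There $\hat V\ge U^*-L-1$, and every continuation with a slip has $U\le U^*-2L$. Hence
$$\hat V-U\ge L/2+(U^*-U)/4-1,$$
and (13) and (17) apply. After one slip, (14) and (16) give $\hat V\ge U^*-14L-1$. Each of the at most $2^h$ continuations with a further slip has $U=0$. Since $U^*\ge Hy/16$, the claim again follows from (17).

*Step 4: Responsiveness and the followers' loss.* Call a state of a main node *regular* if $\delta$ slips neither there nor at the state with $s_2^L$ flipped. By (c), all but an $O(H^{-3})$ fraction of the node's states are regular. At a regular state, a false message on channel 1 causes a slip. By (b),
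$$W_1\ge(1-o(1))\,h\beta^M/H\ge(1-o(1))e^{-4}\ge1/100.$$

We now bound the loss $\Gamma$ caused by a false message on channel 1.

- At selection nodes and at the sink, follower 1 does not affect the transition. The loss averages at most 6, by (E2).
- At top prizes, the action does not change.
- At a regular state, the loss is at most $2\max_a|\xi(s,a)|+16L$, by (a), (14) and (16).
- All remaining states together have probability $O(H^{-3})$ at each epoch. The loss there is $O(H^{3/2})$, by (E1).

Thus
$$\Theta\le CHL. \tag{18}$$

*Step 5: The leader's exposure.* Let $\varphi$ be the indicator of the pairs $(s,(0,0))$ with $s$ at a top prize of $I_+$. Then $\|\varphi\|_2\le\sqrt{8\lambda}$. The value $v_\varphi$ equals $H$ at these prizes, and it vanishes at the other prizes and the sink.

Apply (4) with $r=\varphi$. Selection nodes, prizes and the sink contribute zero. At a regular state, (c) shows that a slip raises the probability of reaching the prize $i$ by
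$$p_+(x+\theta)-3\gamma\theta^2-p_+(x)-O(H^{-3})\ge\theta/2.$$
The regular states at each of the $h$ approach epochs therefore contribute at least $(1-o(1))\beta^MH\theta/2$. The remaining states contribute $O(H^{-1})$ in total. Hence $\langle\varphi,\dot\mu\rangle\ge cH^2\theta$, and
$$\|\dot\mu\|_2\ge cH^2\theta/\sqrt\lambda\ge cH^{3/2}n^{1/4}.$$
Combining this with (18) and Lemma 3 completes the proof. $\square$

**PROOF OF COROLLARY 1.** In the three classes, $K$ is $O(H)$, $O(H^d)$ and $O(\log H)$, respectively. Also $\ell=O(\log H)$. If $p>p^*$, the right side of (3) tends to zero.

If $p<p^*$, apply Theorem 2 with $n=\lfloor H\rfloor$, $n=\lfloor H^d/2\rfloor$ and $n=\lceil\log H\rceil$, respectively. The bound $N\le4^nH^{23}$ puts the game in the required class. $\square$

**PROOF OF PROPOSITION 1.** Write $P=(1-\tau)\nu_0+\tau P'$. Consider the game with the same rewards, transition law $P'$, discount factor $\beta\tau$, and initial distribution
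$$\nu'=\frac{(1-\beta)\nu+\beta(1-\tau)\nu_0}{1-\beta\tau}.$$
The followers' optimal values in the two games differ by a constant, so $\delta$ is the same.

For a stationary randomized policy $\pi$, the normalized occupancy in the original game solves
$$\bar\mu=(1-\beta)\nu+\beta\bar\mu P_\pi=(1-\beta\tau)\nu'+\beta\tau\,\bar\mu P'_\pi.$$
It is therefore also the normalized occupancy in the new game. Hence $W_i$ and the normalized value of the leader agree in the two games. Apply Theorem 1 to the new game. $\square$

**PROOF OF PROPOSITION 2.** If $W_1=0$, then $\alpha^{1,0}=0$. Otherwise, the weights $\mu(s)q_1(a|s)$ with $a\ne\delta(s)$ sum to $HW_1$. Put
$$u'=\frac{\eta|\langle\xi',\dot\mu\rangle|}{HW_1}.$$
The weights and $u'$ are $\mathcal G$-measurable.

If $\alpha^{1,0}\ge0$, Lemma 3 shows that the weighted mean of $\Gamma$ is at most $u'$. At least half the weight then has $\Gamma\le2u'$. By Lemma 2(a) and Markov's inequality,
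$$\mathbb P(\alpha^{1,0}\ge0\mid\mathcal G)\le4u'\max_s\rho(s).$$
Now use $\max_s\rho(s)\le1+\|\xi\|_\infty$ and integrate over $\xi'$. For every $w>0$,
$$\mathbb P(W_1\ge w,\ \alpha^{1,0}\ge0)\le4\eta\,\mathbb E\Big[\frac{\|\dot\mu\|_2}{HW_1}\,(1+\|\xi\|_\infty)\,\mathbf 1\{W_1\ge w\}\Big].$$
Recall that $\mathbb E\|\xi\|_\infty\le\sqrt{2\log(2Nm)}$.

(a) Use $\|\dot\mu\|_2\le2H^2W_1$ and let $w\to0$.

(b) By its definition, $\dot\mu$ is a difference of two nonnegative vectors. Each has total mass at most $H^2$ and entries at most $H\kappa/N+\beta H^2\kappa/N=H^2\kappa/N$. Hence $\|\dot\mu\|_2\le2H^2\sqrt{\kappa/N}$.

(c) Let $h=\lceil H\rceil$. The positions are gates $g=1,\dots,h$ and absorbing positions $(g,0),(g,1)$. Play starts at a uniformly chosen gate, where follower 1's action $b$ leads to $(g,b)$. The bit $s_1^L$ is always 0. The bit $s_2^L$ is redrawn at each epoch and equals 0 with probability $2/3$.

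Set $\bar r=0$ for the actions $(0,0),(1,0)$ at gates and for $(0,0)$ at absorbing positions. Give all other actions a mean so negative that they are never optimal, outside an event of arbitrarily small probability.

At gate $g$, follower 1 chooses action 1 after message $z$ exactly when $G_g>D_{g,z}$. Here $G_g$ is the discounted difference between the values of $(g,1)$ and $(g,0)$, and $D_{g,z}$ is the difference of the two immediate shocks. These variables are independent, centered and normal, with variances $10\beta^2H^2/9$ and 2, respectively.

Call the gate *active* if $G_g$ lies between $D_{g,0}$ and $D_{g,1}$. Only at active gates can a false message on channel 1 change an action. A gate is active with probability at most $\min\{1/2,C/H\}$. It is active with $|D_{g,0}|,|D_{g,1}|\le1$ with probability at least $c/H$. So, with probability at least $c$, exactly one gate $g$ is active and it satisfies these bounds.

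On that event, $\Theta\le2/h$. The probability of entering $(g,1)$ has derivative $\pm1/(3h)$ in $\epsilon_1$. Thus $\|\dot\mu\|_2\ge2\beta H/(9h)\ge1/18$. Lemma 3 gives
$$\mathbb P(\alpha^{1,0}>0\mid\xi)\ge\frac12-\frac{36}{\eta H}\ge0.14.\qquad\square$$
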